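# A converse of Bregman's theorem on cyclic projections in Banach spaces of dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point algorithms in a Banach space $X$ are usually built from a kernel $F(x,y)\subset X^*$ that replaces the difference $x-y$. We consider all kernels on $X\times X$ that determine a unique generalized projection onto each closed convex set, with no continuity assumption and no underlying distance. If $\dim X\ge3$, we prove that either cyclic projections onto some finite family of intersecting affine sets have a nonconstant periodic orbit, or the projections are the Bregman projections of a Gâteaux differentiable, strictly convex function. The second case occurs only in reflexive spaces. It can occur with least-norm projections of the origin only if the norm is smooth, and with projections that are uniformly equicontinuous on bounded sets exactly when $X$ is superreflexive. In $L^p[0,1]$, $1<p<\infty$, the best Hölder exponent that it allows is $\min\{p-1,1/(p-1)\}$.

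**Key Words and Phrases:** Proximal point algorithm, generalized projection, Bregman distance, cyclic projections, nonsmooth Banach space, superreflexivity.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B10, 46B20, 90C25.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. Let $T_1,\dots,T_m$ be maximal monotone operators from $X$ to $X^*$ with a common zero, and extend this list periodically. In a Hilbert space, one can look for a common zero by applying the step of Rockafellar's proximal point algorithm [21] to the operators in turn: $0\in x_n-x_{n-1}+T_nx_n$. In a Banach space the difference $x_n-x_{n-1}$ does not belong to $X^*$, and the usual substitutes lead to a recursion of the form

$$0\in F(x_n,x_{n-1})+T_nx_n. \tag{1.1}$$

By a *kernel* we mean any map $F:X\times X\to 2^{X^*}$ with nonempty values such that $0\in F(x,x)$ for all $x$.

The simplest operators are normal cones of closed convex sets $C$. For these, a step from $y$ to $x$ means that

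$$x\in C\ \text{ and there is } u\in F(x,y)\text{ with }\langle z-x,u\rangle\ge0\text{ for all }z\in C. \tag{1.2}$$

We call $F$ *admissible* if (1.2) has exactly one solution $x=Q_Cy$ for every $y\in X$ and every nonempty closed convex $C$. The map $Q_C$ is the *generalized projection* onto $C$, and (1.1) becomes the method of cyclic projections

$$x_n=Q_{C_n}x_{n-1}. \tag{1.3}$$

The classical convergence result is the following.

**Theorem 1.1.** (Bregman [6]; see also [4].) *Let $h$ be a differentiable, strictly convex function on $\mathbb R^d$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and let $F(x,y)=\nabla h(x)-\nabla h(y)$. If $C_1,\dots,C_m$ have a common point, then every sequence (1.3) converges to such a point.*

In a smooth Banach space, the choice $h=\frac12\|\cdot\|^2$ gives the generalized projection of Alber [1], on which the proximal algorithm of Kamimura and Takahashi [16] is based. Chebbi, Altwaijry and Xu [8] took up the problem of finding suitable generalized projections when the norm is not smooth, and proposed a multivalued kernel. Their problem leads to two questions.

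1. Which kernels, other than Bregman's, make the method (1.3) converge?
2. Which Banach spaces carry such kernels, and how well can the projections behave?

Our main result, Theorem 4.7, shows that if $\dim X\ge3$, no other admissible kernel does, apart from scalar factors. Suppose only that (1.3) has no nonconstant periodic orbit when the $C_i$ are finite-dimensional affine sets with a common point. Then there is a continuous, strictly convex, Gâteaux differentiable $h:X\to\mathbb R$ such that

$$F(x,y)\subset\{\lambda(\nabla h(x)-\nabla h(y)):\lambda>0\},\qquad x\ne y. \tag{1.4}$$

We assume no regularity of $F$ and no distance or Lyapunov function. The existence of $h$ and its differentiability are both conclusions. Theorem 4.5 gives the corresponding result for arbitrary retractions onto the hyperplanes of $\mathbb R^d$, $d\ge3$, that depend continuously on the hyperplane.

Section 5 answers the second question in dimension at least three. Admissible kernels without periodic orbits exist exactly in reflexive spaces. Three natural further requirements single out, respectively, the smooth and strictly convex reflexive spaces, the superreflexive spaces, and the spaces isomorphic to Hilbert space. In $\ell^p$ and $L^p[0,1]$, Alber's projection has the best Hölder exponent among all such kernels.

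These results concern finite families of operators and steps that use only the current point. We make no claim about a single operator, about anchored schemes such as those of [8, 16], or about kernels defined only on a proper subset of $X\times X$.

## 2. Preliminaries

### 2.1. Geometry of Banach spaces

We write $B(x,r)$ for the closed ball, $B_r=B(0,r)$, and $J=\partial\frac12\|\cdot\|^2$ for the duality map. An *$\varepsilon$-tree* is a finite complete binary tree of points in which each nonterminal point is the midpoint of its two successors and has distance at least $\varepsilon$ from them. We use the following facts.

- A bounded closed convex set on which every element of $X^*$ attains its supremum is weakly compact (James [14]).
- A reflexive space has an equivalent norm that is smooth and strictly convex [2].
- $X$ is superreflexive if and only if, for each $\varepsilon>0$, the $\varepsilon$-trees in $B_1$ have bounded height. In that case $X$ has an equivalent norm that is uniformly convex and uniformly smooth [11].
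- For such a norm, $J$ is uniformly continuous and uniformly monotone on bounded sets. On bounded subsets of $\ell^p$ and $L^p$, $1<p<\infty$, there are $c,c'>0$ with (see [1, 23])

$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^{\max\{p,2\}},\qquad \|Jx-Jy\|\le c'\|x-y\|^{\min\{p,2\}-1}. \tag{2.1}$$

### 2.2. Generalized projections and cycles

If $F$ is admissible, then $Q_Cy=y$ for $y\in C$, because $0\in F(y,y)$. Thus $Q_C$ is a retraction onto $C$.

A *cycle* for a family of retractions $Q_C$ consists of sets $C_1,\dots,C_m$ with a common point, together with points $p_0,\dots,p_m=p_0$, not all equal, such that $p_i=Q_{C_i}p_{i-1}$. A cycle gives a bounded sequence (1.3) that does not converge, even weakly.

### 2.3. Monotone maps

A map $M:X\to X^*$ is *strictly monotone* if $\langle q-p,Mq-Mp\rangle>0$ for $p\neq q$. By Minty's theorem [19], if $M$ is continuous and monotone on a Euclidean space, then $(I+M)^{-1}$ is everywhere defined, monotone and nonexpansive.

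**Lemma 2.1.** *Let $\dim X\ge2$ and let $M:X\to X^*$ be strictly monotone. Then the range of $M$ lies in no line. If $\tilde Mq-\tilde Mp$ is a positive multiple of $Mq-Mp$ for all $p\ne q$, then $\tilde M=cM+\xi$ for some $c>0$ and $\xi\in X^*$.*

*Proof.* We may assume that $M0=\tilde M0=0$. If the range of $M$ lay in $\mathbb R\eta$, a nonzero $e\in\ker\eta$ would satisfy $\langle e,Me\rangle=0$, which is impossible.

Write $\tilde Mq=c(q)Mq$ for $q\ne0$. If $Mp$ and $Mq$ are independent, the hypothesis for the pair $p,q$ gives $c(p)=c(q)$. If they are dependent, compare both with a point $r$ for which $Mr\notin\mathbb RMp$. □

## 3. Existing kernels and characterizations

### 3.1. Bregman kernels

Let $h$ be continuous, strictly convex and Gâteaux differentiable. Its Bregman distance

$$D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle$$

is positive for $x\ne y$ and satisfies

$$D_h(z,y)-D_h(z,x)=D_h(x,y)+\langle z-x,\nabla h(x)-\nabla h(y)\rangle. \tag{3.1}$$

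If $F$ is admissible and satisfies (1.4), then $x=Q_Cy$ if and only if

$$x\in C\quad\text{and}\quad\langle z-x,\nabla h(x)-\nabla h(y)\rangle\ge0\quad(z\in C). \tag{3.2}$$

Equivalently, $x$ minimizes $D_h(\cdot,y)$ over $C$. The next proposition is standard [4, 6, 10], and we include its proof for completeness.

**Proposition 3.1.** *Let $F$ be admissible and satisfy (1.4).*

(a) *If the $T_n$ are monotone and have a common zero, then every periodic solution of (1.1) is constant.*

(b) *If $C_1,\dots,C_m$ are finite-dimensional closed convex sets with a common point, then every bounded sequence (1.3) converges to a common point.*

*Proof.* Let $z$ be a common zero. Monotonicity gives $\langle z-x_n,\nabla h(x_n)-\nabla h(x_{n-1})\rangle\ge0$. Hence, by (3.1),

$$D_h(z,x_n)+D_h(x_n,x_{n-1})\le D_h(z,x_{n-1}).$$

This proves (a).

In (b), the sequence lies in a compact subset of a finite-dimensional subspace, where $D_h$ is continuous. Since $D_h(x_n,x_{n-1})\to0$, we have $x_n-x_{n-1}\to0$. Any cluster point $\bar x$ therefore lies in all the $C_i$. Then $D_h(\bar x,x_n)$ decreases to $0$, so there is no other cluster point. □

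For Alber's kernel $Jx-Jy$, boundedness is automatic, since $D_h(z,y)\ge\frac12(\|z\|-\|y\|)^2$.

### 3.2. Other kernels

Let $X$ be reflexive. Suppose that, for each $y$, a function $d(\cdot,y)$ is continuous, strictly convex, coercive and minimal at $y$. Then $F(x,y)=\partial_xd(x,y)$ is admissible, and $Q_Cy$ minimizes $d(\cdot,y)$ over $C$. The dependence of $d$ on $y$ can be arbitrary.

In a strictly convex space this construction includes the metric projection, whose kernel is $J(x-y)$. It also includes the projection of [8], which comes from

$$\psi(x,y)=\tfrac12\|x\|^2+\max_{j\in Jy}\langle x,-j\rangle+\tfrac12\|y\|^2. \tag{3.3}$$

Kernels $Mx-My$, where $M$ is monotone but need not be a gradient, occur in the warped resolvents of Bùi and Combettes [7].

### 3.3. Earlier characterizations

In dimension at least three, nonexpansiveness of metric projections characterizes Hilbert spaces (Kakutani [15], Phelps [20]). So does convergence of alternating metric projections onto pairs of subspaces to the metric projection onto the intersection (Stiles [22]). In these theorems the projection is prescribed in advance.

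The closest result on general projections is that of Csiszár [9]. In finite dimensions, he derives separable Bregman distances from axioms of regularity, locality and transitivity. Our hypothesis is instead a necessary condition for convergence of the algorithm.

Three steps below adapt known ideas. Lemma 4.2 is a Desargues-type argument, like that of Gilboa and Schmeidler [12]. Lemma 4.4 deduces symmetry of a derivative from the absence of closed improving paths, as is done in demand theory [13]. Inequality (5.4) follows the pattern of estimates for $\delta$-monotone maps [18].

## 4. A converse of Bregman's theorem

### 4.1. Normal fields in Euclidean spaces

In this subsection $E$ is a Euclidean space with $3\le\dim E<\infty$, scalar product $a\cdot b$ and norm $|a|$. Hyperplanes are affine, and $a\parallel b$ means that $a$ and $b$ are linearly dependent.

Suppose that a unit vector $\nu_{pq}$ is given for each ordered pair of distinct points, and put $H_{pq}=q+\nu_{pq}^\perp$. One should think of $H_{pq}$ as the hyperplane whose projection sends $p$ to $q$. We call $\nu$ an *acyclic normal field* if the following conditions hold.

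- **(N1)** $\nu_{pq}\cdot(q-p)>0$, and $\nu_{pq}$ is continuous in $q$ for each fixed $p$.
- **(N2)** If a hyperplane $H$ does not contain $p$, then exactly one $q\in H$ satisfies $\nu_{pq}\perp H$.
- **(N3)** If $p_0,\dots,p_m=p_0$, with $m\ge2$, and consecutive points are distinct, then the hyperplanes $H_{p_{i-1}p_i}$ have no common point.

Fix such a field. For $m=2$, (N3) says that $H_{pq}$ and $H_{qp}$ are parallel, so $\nu_{qp}=-\nu_{pq}$ by (N1). Three hyperplanes with independent normals always meet, so the case $m=3$ gives

$$\nu_{pq},\ \nu_{qr},\ \nu_{pr}\ \text{ are linearly dependent whenever $p,q,r$ are distinct.} \tag{4.1}$$

**Lemma 4.1.** *If two of the three vectors in (4.1) are parallel, then all three are.*

*Proof.* Suppose that $\nu_{pq}\parallel\nu_{pr}$, while $v=\nu_{pq}$ and $\nu_{qr}$ span a plane $\Pi$. By (N1), the set

$$U=\{t\in E\setminus\{p,q,r\}:\ \nu_{qt}\notin\Pi,\ \ \nu_{qt}\not\parallel\nu_{rt}\}$$

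is open.

It is also nonempty. Choose $w\notin\Pi$ with $w\cdot(r-q)\ne0$. By (N2), there is $t\in r+w^\perp$ with $\nu_{qt}\parallel w$. We have $t\ne p,r$, because $\nu_{qp},\nu_{qr}\in\Pi$. Moreover $\nu_{rt}\not\parallel w$, because $\nu_{rt}\cdot(t-r)>0=w\cdot(t-r)$.

Now let $t\in U$ be arbitrary. By (4.1), $\nu_{rt}=a\nu_{qr}+b\nu_{qt}$, and $a\neq0$. Hence $v,\nu_{qt},\nu_{rt}$ are independent. Applying (4.1) to $p,q,t$ and to $p,r,t$, we get

$$\nu_{pt}\in\operatorname{span}\{v,\nu_{qt}\}\cap\operatorname{span}\{v,\nu_{rt}\}=\mathbb Rv .$$

The open set $U$ contains two points on the same hyperplane orthogonal to $v$. This hyperplane misses $p$ by (N1), which contradicts (N2). □

**Lemma 4.2.** *There is a continuous, strictly monotone map $M:E\to E$ such that $Mq-Mp$ is a positive multiple of $\nu_{pq}$ for all $p\ne q$.*

*Proof.* Say that $M$ *realizes* a set $S\subset E$ if $Mq-Mp$ is a nonzero multiple of $\nu_{pq}$ for all distinct $p,q\in S$.

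We first realize four points. By (N2), there is a set $S_0=\{a,b,c,d\}$ with $\nu_{ab},\nu_{ac},\nu_{ad}$ independent. Put $Ma=0$ and $Mb=\nu_{ab}$. By (4.1) and Lemma 4.1, the lines $Ma+\mathbb R\nu_{ac}$ and $Mb+\mathbb R\nu_{bc}$ meet in one point, which differs from $Ma$ and $Mb$. Call it $Mc$, and define $Md$ in the same way. The four images are the vertices of a tetrahedron. By (4.1), $\nu_{cd}$ is parallel to both faces that contain $Mc$ and $Md$, and hence to their common edge. So $M$ realizes $S_0$.

Next suppose that $M$ has been extended to realize $S\supset S_0$, and let $t\notin S$. Consider the lines $\ell_s=Ms+\mathbb R\nu_{st}$, $s\in S$. If $\nu_{st}\parallel\nu_{s't}$, then $\ell_s=\ell_{s'}$ by Lemma 4.1. Otherwise $\ell_s$ and $\ell_{s'}$ meet, by (4.1). These lines do not lie in one plane, since they cover the vertices of the tetrahedron. Pairwise intersecting lines that are not coplanar have exactly one common point, and we call it $Mt$.

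If $Mt=Ms$ for some $s\in S$, choose $s'\in S_0$ with $Ms'\notin\ell_s$. Then $\nu_{s't}\parallel\nu_{s's}$, and Lemma 4.1 gives $Ms'\in\ell_s$, a contradiction. Hence the realization extends uniquely to $S\cup\{t\}$.

Define $Mt$ for every $t\notin S_0$ by extending from $S_0$. By uniqueness, extending first to $s$ and then to $t$ gives the same points $Ms$ and $Mt$. Thus $M$ realizes $E$.

Given $t_0$, use (N2) to choose $s,s'$ with $\nu_{st_0}\not\parallel\nu_{s't_0}$. For $t$ near $t_0$, the point $Mt$ is the intersection of $Ms+\mathbb R\nu_{st}$ and $Ms'+\mathbb R\nu_{s't}$. So $M$ is continuous by (N1).

Finally, $(Mq-Mp)\cdot(q-p)$ is continuous and nonzero on the connected set $\{(p,q):p\ne q\}$. It is positive at $(a,b)$, and hence everywhere on this set. □

So far only cycles of length two and three have been used. The longer ones will show that $M$ is a gradient.

**Lemma 4.3.** *There are no points $z$ and $p_0,\dots,p_m=p_0$, $m\ge1$, such that*

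$$(Mp_i-Mp_{i-1})\cdot(z-p_i)>0,\qquad i=1,\dots,m.$$

*Proof.* We claim that if $(Mq-Mp)\cdot(z-q)>0$, then there is a point $r$ with

$$(Mr-Mp)\cdot(z-r)=0=(Mq-Mr)\cdot(z-q). \tag{4.2}$$

The lemma follows from this claim. Indeed, insert such a point between each $p_{i-1}$ and $p_i$, and delete consecutive repetitions. All hyperplanes of the resulting closed chain contain $z$, contrary to (N3).

For a unit vector $w$, let $r(w)$ be the point of $z+w^\perp$ with $Mr(w)-Mp\in\mathbb Rw$. It equals $p$ if $p\in z+w^\perp$, and otherwise it exists by (N2). It is unique by strict monotonicity.

To see that $r(\cdot)$ is continuous, let $w_k\to w$. Write $r(w_k)=r_k+t_ke_k$, where $r_k$ is the orthogonal projection of $r(w)$ onto $z+w_k^\perp$, $t_k\ge0$, and $e_k\perp w_k$ is a unit vector. Then $r_k\to r(w)$. Suppose that $t_k\ge\varepsilon>0$ and $e_k\to e$ along a subsequence. By monotonicity,

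$$(M(r_k+\varepsilon e_k)-Mp)\cdot e_k\le(Mr(w_k)-Mp)\cdot e_k=0.$$

Since $e\perp w$, the limit gives $(M(r(w)+\varepsilon e)-Mr(w))\cdot e\le0$, which is impossible. So $t_k\to0$.

The map $r(\cdot)$ takes both values $p$ and $z$. The quantity $(Mq-Mr)\cdot(z-q)$ is positive for $r=p$ and negative for $r=z$. Since the unit sphere is connected, it vanishes for some $r=r(w)$. This point satisfies (4.2). □

**Lemma 4.4.** *$M=\nabla h$ for a strictly convex function $h\in C^1(E)$.*

*Proof.* The map $R=(I+M)^{-1}$ is Lipschitz, so it is differentiable almost everywhere. Let $A$ be its derivative at a point $w$. Put $z=Rw$ and $p_\varepsilon(a)=R(w+\varepsilon a)$. As $\varepsilon\to0$,

$$p_\varepsilon(a)=z+\varepsilon Aa+o(\varepsilon),\qquad Mp_\varepsilon(a)=Mz+\varepsilon(a-Aa)+o(\varepsilon). \tag{4.3}$$

Define the bilinear form $\beta(a,b)=Aa\cdot(b-Ab)$. Monotonicity of $M$ and (4.3) give $\beta(a,a)\ge0$.

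Suppose that $A$ is not symmetric. Then $\beta$ is not symmetric on some plane. Choose a basis $a,b$ of this plane that diagonalizes the symmetric part of $\beta$, ordered so that $\beta(a,b)=-\beta(b,a)=\kappa>0$. Since $\beta(a,a)$ and $\beta(b,b)$ are nonnegative, replacing $(a,b)$ by $(\lambda a,b/\lambda)$ with a suitable $\lambda>0$ ensures that $|\beta(b,b)-\beta(a,a)|\le\kappa$. The ellipse $\gamma(\theta)=a\cos\theta+b\sin\theta$ then satisfies

$$\beta(\gamma(\theta),\gamma'(\theta))=\kappa+(\beta(b,b)-\beta(a,a))\sin\theta\cos\theta\ge\kappa/2.$$

Hence, for large $m$, the points $a_i=\gamma(-2\pi i/m)$ satisfy $\beta(a_i,a_{i-1}-a_i)>0$ for all $i$. Fix such an $m$ and put $p_i=p_\varepsilon(a_i)$. By (4.3),

$$(Mp_i-Mp_{i-1})\cdot(z-p_i)=\varepsilon^2\beta(a_i,a_{i-1}-a_i)+o(\varepsilon^2).$$

For small $\varepsilon$ this contradicts Lemma 4.3.

Thus the Lipschitz map $R$ has a symmetric derivative almost everywhere, and so $R=\nabla g$ for some $g\in C^1(E)$. The function $g$ is convex because $R$ is monotone. Its conjugate satisfies $\partial g^*=R^{-1}=I+M$, so $g^*$ is finite and of class $C^1$. Put $h=g^*-\frac12|\cdot|^2$. Then $\nabla h=M$, and $h$ is strictly convex because $M$ is strictly monotone. □

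Our first theorem applies to retractions that need not come from a kernel.

**Theorem 4.5.** *Let $E$ be a Euclidean space with $3\le\dim E<\infty$. For each hyperplane $H$, let $Q_H$ be any map from $E$ to $H$ that fixes the points of $H$. Assume that $Q_Hp$ is continuous in $H$ for each fixed $p$. Then this family has no cycle if and only if there is a strictly convex $h\in C^1(E)$ such that $Q_Hp$ minimizes $D_h(\cdot,p)$ over $H$ for all $H$ and $p$.*

*Proof.* Sufficiency follows from (3.1), as in Proposition 3.1.

Conversely, assume that there is no cycle, and fix $p$. The hyperplanes that miss $p$ are $H(v)=p+v+v^\perp$, $v\neq0$. Put $G(v)=Q_{H(v)}p-p$ and $G(0)=0$. The map $G$ is continuous. At $0$ this holds because the hyperplanes through $p$ form a compact set on which $Q_Hp=p$. Moreover $G(v)\cdot v=|v|^2$. Thus $(G(v)-b)\cdot v>0$ for $|v|>|b|$, and Brouwer's theorem shows that $G$ is onto.

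So, given $q\ne p$, there are hyperplanes $H$ and $H'$ with $Q_Hp=q$ and $Q_{H'}q=p$. Any two such hyperplanes are disjoint, since there is no cycle. Hence $H$ must be the hyperplane through $q$ parallel to $H'$, and $G$ is injective. Since $|G(v)|\ge|v|$, its inverse is continuous.

Put $\nu_{pq}=v/|v|$, where $v=G^{-1}(q-p)$. Then $Q_Hp=q$ holds exactly when $H=H_{pq}$, and (N1)–(N3) follow. Lemmas 4.2 and 4.4 give a function $h$ with $\nabla h(Q_Hp)-\nabla h(p)\perp H$, which is the required optimality condition. □

### 4.2. Kernels in Banach spaces

For kernels, the continuity required in (N1) is automatic.

**Lemma 4.6.** *Let $F$ be an admissible kernel with no cycle of finite-dimensional affine sets. Let $E\subset X$ be a linear subspace with $3\le\dim E<\infty$. Then there is a strictly convex $h_E\in C^1(E)$ such that $u|_E$ is a positive multiple of $h_E'(q)-h_E'(p)$ for all distinct $p,q\in E$ and all $u\in F(q,p)$.*

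*Proof.* Give $E$ a scalar product, and identify restrictions of functionals with vectors of $E$.

Let $u\in F(q,p)$ with $q\ne p$. Then $u\cdot(q-p)>0$, since otherwise $q$ would be the projection of $p$ onto the segment $[p,q]$. Take also $u'\in F(p,q)$. The hyperplanes $H=q+u^\perp$ and $H'=p+u'^\perp$ of $E$ satisfy $Q_Hp=q$ and $Q_{H'}q=p$. They must be disjoint, so $u\parallel u'$. Hence all elements of $F(q,p)$ restrict to positive multiples of a single unit vector $\nu_{pq}$.

Admissibility gives (N2), and the absence of cycles gives (N3). By Lemmas 4.2 and 4.4, it remains to prove that $\nu_{pq}$ is continuous in $q$.

For distinct $p,q,r$ we have

$$\nu_{pq}\cdot(r-q)\ge0\quad\Longrightarrow\quad\nu_{pr}\cdot(r-q)>0. \tag{4.4}$$

Otherwise both $q$ and $r$ would be projections of $p$ onto $[q,r]$.

Suppose that $q_k\to q\ne p$ and $\nu_{pq_k}\to w'\ne w:=\nu_{pq}$. Since $w'\cdot(q-p)\ge0$, the vector $v=w+w'$ satisfies $v\cdot(q-p)>0$ and $v\not\parallel w$. Let $r$ be the projection of $p$ onto $q+v^\perp$. Then $\nu_{pr}\parallel v$, so $r\ne q$.

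Put $e=r-q$ and $s=(q+r)/2$. Since $\nu_{pr}\cdot e=0$, we may apply (4.4) to the pairs $(r,q)$ and $(r,s)$. This gives

$$w\cdot e<0,\qquad\nu_{ps}\cdot e<0.$$

As $v\cdot e=0$, the first inequality yields $w'\cdot e>0$. Thus $\nu_{pq_k}\cdot(s-q_k)>0$ for large $k$, and (4.4) gives $\nu_{ps}\cdot(s-q_k)>0$. In the limit $\nu_{ps}\cdot e\ge0$, a contradiction. □

We can now prove the main result.

**Theorem 4.7.** *Let $X$ be a real Banach space with $\dim X\ge3$, and let $F$ be an admissible kernel. The following are equivalent.*

(i) *$F$ has no cycle of finite-dimensional affine sets.*

(ii) *For every finite family of finite-dimensional closed convex sets with a common point, every bounded sequence (1.3) converges to a common point.*

(iii) *For all monotone operators $T_n$ with a common zero, every periodic solution of (1.1) is constant.*

(iv) *$F$ satisfies (1.4) for some continuous, strictly convex, Gâteaux differentiable function $h:X\to\mathbb R$.*

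*If these conditions hold, the maps $Q_C$ are the Bregman projections of $h$, and they determine $h$ up to a positive factor and an affine summand. Moreover, $X$ is reflexive.*

*Proof.* By Proposition 3.1, (iv) implies (ii) and (iii). Each of these implies (i).

Assume (i) and fix $x_*\ne0$. For each finite-dimensional subspace $E\ni x_*$ with $\dim E\ge3$, normalize the function of Lemma 4.6 by

$$h_E(0)=0,\qquad h_E'(0)=0,\qquad h_E(x_*)=1.$$

By Lemma 2.1, $h_{E'}|_E=h_E$ whenever $E\subset E'$. These functions therefore define a strictly convex function $h$ on $X$ whose directional derivative $h'(x)$ is linear at each $x$.

Let $u\in F(q,p)$ with $q\neq p$. The factor relating $u|_E$ to $h'_E(q)-h'_E(p)$ is found by evaluating at $q-p$, so it does not depend on $E$. Thus $u$ is a positive multiple of $h'(q)-h'(p)$. Taking $p=0$ shows that $h'(q)\in X^*$. Hence $h$ is the supremum of its continuous affine tangents, and so it is lower semicontinuous. A finite, lower semicontinuous convex function on a Banach space is continuous. This proves (iv).

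For uniqueness, note that $q$ is the projection of $p$ onto the half-space

$$\{z:\langle z-q,\nabla h(q)-\nabla h(p)\rangle\ge0\}. \tag{4.5}$$

If $\tilde h$ has the same projections, then (3.2) shows that $\nabla\tilde h(q)-\nabla\tilde h(p)$ is a positive multiple of $\nabla h(q)-\nabla h(p)$. Now apply Lemma 2.1.

For reflexivity, normalize $h$ by $h(0)=0$ and $\nabla h(0)=0$. Let $K=\{h\le1\}$ and $f\in X^*\setminus\{0\}$. The minimum

$$\mu(t)=\min\{h(x):\langle x,f\rangle\ge t\}$$

is attained, namely at the projection of $0$ onto this half-space. The function $\mu$ is finite and convex on $\mathbb R$, vanishes at $0$, and is positive for $t>0$. So it increases strictly and continuously from $0$ to $\infty$ on $[0,\infty)$. If $\mu(t)=1$, then $t$ is the maximum of $f$ on $K$.

Every functional therefore attains its supremum on $K$. It follows that $K$ is bounded, by the uniform boundedness principle, and weakly compact, by James's theorem. Since $K$ is a neighborhood of $0$, the space $X$ is reflexive. □

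**Remark 4.8.** No fixed number of sets suffices in (i). The following example is in the spirit of Asplund's rotations [3]. On $\mathbb R^d$, $d\geq 3$, let $M=I+\kappa A$, where $A$ is skew-symmetric of norm one and $\kappa>0$. The kernel $Mx-My$ is admissible because $M$ is continuous and strongly monotone. By Lemma 2.1 it does not satisfy (1.4). However, a cycle of length $m$, with common point $z$ and increments $d_i=p_i-p_{i-1}$, satisfies

$$0\ge\sum_iMd_i\cdot(p_i-z)=\sum_iMd_i\cdot(p_i-p_0)\ge\Big(\frac12-\kappa m\Big)\sum_i|d_i|^2.$$

Hence every cycle has length at least $1/(2\kappa)$.

## 5. Acyclic kernels and the geometry of the space

Throughout this section $\dim X\ge3$, unless stated otherwise. An admissible kernel is called *acyclic* if it satisfies the conditions of Theorem 4.7. We then write $M=\nabla h$, with $h(0)=0$ and $M0=0$.

### 5.1. Uniformly continuous projections

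Put

$$\omega_R(t)=\sup\{\|Q_Cy-Q_Cy'\|:\ y,y'\in B_R,\ \|y-y'\|\le t,\ C\cap B_R\ne\emptyset\}.$$

We say that the projections are *uniformly continuous* if $\omega_R(t)\to0$ as $t\to0$ for every $R$. They are *$\alpha$-Hölder* if $\omega_R(t)=O(t^\alpha)$ as $t\to 0$ for every $R$.

For a unit vector $e$, define

$$\Delta(x,e,t)=\langle e,M(x+te)-M(x-te)\rangle,\qquad S(x,e,t)=h(x+te)+h(x-te)-2h(x).$$

The function $\Delta$ increases with $t$, and $S(x,e,t)=\int_0^t\Delta(x,e,s)\,ds$. Therefore

$$\tfrac t2\,\Delta(x,e,t/2)\le S(x,e,t)\le t\,\Delta(x,e,t). \tag{5.1}$$

**Lemma 5.1.** *Let $F$ be acyclic, with uniformly continuous projections.*

(a) *If $x,y\in B_1$, $\|e\|=1$, $\langle e,Mx-My\rangle=0$ and $0<t\le1$, then*

$$\Delta(y,e,t)\le\Delta(x,e,\omega_3(t)). \tag{5.2}$$

(b) *For each $t>0$, $\ \inf\{S(x,e,t):x\in B_1,\ \|e\|=1\}>0$.*

*Proof.* (a) Let $L=x+\mathbb Re$. By (3.2), $Q_Lv$ is the point of $L$ at which $\langle e,M\cdot\rangle$ takes the value $\langle e,Mv\rangle$. In particular $Q_Ly=x$. The points $Q_L(y\pm te)$ therefore lie within $\omega_3(t)$ of $x$, and (5.2) follows from monotonicity along $L$.

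(b) For $0<\varepsilon\le1$, choose $\delta(\varepsilon)\in(0,\varepsilon]$ with $\omega_3(\delta(\varepsilon))\le\varepsilon$. We first show that

$$\langle y'-y,My'-My\rangle\ge\delta(\varepsilon)\|My'-My\|\qquad\text{if } y,y'\in B_2,\ \|y-y'\|>2\varepsilon. \tag{5.3}$$

Let $C$ be the half-space (4.5) with $p=y$ and $q=y'$, so that $Q_Cy=y'$. If (5.3) fails, some $v\in C$ satisfies $\|v-y\|<\delta(\varepsilon)$. Then $\|y'-v\|=\|Q_Cy-Q_Cv\|\le\varepsilon$, and so $\|y-y'\|\le2\varepsilon$, a contradiction.

Now let $x\in B_1$, $\|e\|=1$ and $0<t\le1$. Put $x^\pm=x\pm te$ and $\rho(t)=\frac12\delta(t/4)$. A point $y\in B(x,\rho(t))$ has distance more than $t/2$ from $x^+$ and $x^-$. Hence (5.3) gives

$$t\langle e,My-Mx^-\rangle=\langle y-x^-,My-Mx^-\rangle-\langle y-x,My-Mx^-\rangle\ge\rho(t)\|My-Mx^-\|.$$

In the same way, $t\langle e,Mx^+-My\rangle\ge0$. Adding the two inequalities, we get $\rho(t)\|My-Mx^-\|\le\Delta(x,e,t)$. Therefore

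$$\Delta(x,e,t)\ge\tfrac12\rho(t)\operatorname{diam}M(B(x,\rho(t))). \tag{5.4}$$

To bound the diameter from below, choose a unit vector $e'$ with $\langle e',Mx\rangle=0$, and put $s=\delta(\rho(t))$. By (5.2), followed by (5.4) at the origin,

$$\operatorname{diam}M(B(x,\rho(t)))\ge\Delta(x,e',\rho(t))\ge\Delta(0,e',s)\ge\tfrac12\rho(s)\operatorname{diam}M(B_{\rho(s)}).$$

The last quantity is positive, because $M$ is injective, and it depends only on $t$. Now (b) follows from (5.4) and (5.1). □

### 5.2. The classification

**Theorem 5.2.** *Let $X$ be a real Banach space with $\dim X\ge3$.*

(a) *$X$ has an acyclic kernel if and only if it is reflexive.*

(b) *$X$ has an acyclic kernel for which $Q_C0$ always has least norm in $C$ if and only if $X$ is reflexive, strictly convex and smooth. For every such kernel, $h$ is a function of the norm. If also $Q_{tC}(ty)=tQ_Cy$ for all $C$, $y$ and $t>0$, then $h=c\|\cdot\|^r$ with $c>0$ and $r>1$.*

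(c) *$X$ has an acyclic kernel with uniformly continuous projections if and only if it is superreflexive.*

(d) *$X$ has an acyclic kernel with $Q_{C+a}(y+a)=Q_Cy+a$ for all $C,y,a$ if and only if it is isomorphic to a Hilbert space.*

*Proof.* For sufficiency, use Alber's kernel $Jx-Jy$. Take the given norm in (b), the equivalent norms of Section 2.1 in (a) and (c), and an equivalent Hilbert norm in (d).

Only the continuity in (c) needs checking. If $y,y'\in B_R$ and $C$ meets $B_R$, then $x=Q_Cy$ and $x'=Q_Cy'$ are bounded in terms of $R$, by their minimizing property. By (3.2),

$$\langle x-x',Jx-Jx'\rangle\le\langle x-x',Jy-Jy'\rangle. \tag{5.5}$$

Uniform monotonicity and uniform continuity of $J$ on bounded sets now give $\omega_R(t)\to0$.

We turn to necessity. Part (a) is contained in Theorem 4.7.

(b) A point $x\ne0$ is the projection of $0$ onto $\{z:\langle z-x,Mx\rangle\ge0\}$. It therefore has least norm in this half-space, so $Mx$ supports the ball $B_{\|x\|}$ at $x$.

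Let $\gamma$ be a Lipschitz parametrization of a circle $\{\|x\|=\rho\}$ in a two-dimensional subspace. The function $s\mapsto\langle\gamma(s),M\gamma(s_0)\rangle$ is maximal at $s_0$. Hence $(h\circ\gamma)'(s_0)=0$ wherever $\gamma'(s_0)$ exists, and $h\circ\gamma$ is constant.

Thus $h(x)=\phi(\|x\|)$. Restricting $h$ to a ray shows that $\phi$ is of class $C^1$, with $\phi'(t)>0$ for $t>0$. So the norm $\phi^{-1}\circ h$ is Gâteaux differentiable away from $0$. Its balls are strictly convex, because they are sublevel sets of $h$.

Under the additional hypothesis, $h(t\,\cdot)$ has the same projections as $h$. By uniqueness, $\phi(ts)=c(t)\phi(s)$ for $s,t>0$. Hence $\phi(s)=cs^r$, and $r>1$ by strict convexity.

(c) The continuous function $h$ is bounded on some ball $B_a$ with $a\le1$. By Lemma 5.1(b), each nonterminal point of an $\varepsilon$-tree in $B_a$ has a successor at which $h$ is larger by at least a positive amount depending only on $\varepsilon$. These trees therefore have bounded height, and $X$ is superreflexive.

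(d) The function $h(\cdot+a)$ has the same projections as $h$. By uniqueness, $M(x+a)=Ma+c(a)Mx$. Interchanging $x$ and $a$ gives

$$(c(a)-1)Mx=(c(x)-1)Ma.$$

The range of $M$ lies in no line, so $c\equiv1$ and $M$ is additive. The continuous additive function $t\mapsto\langle x,M(tx)\rangle$ is linear, so $h(tx)=\frac12t^2\langle x,Mx\rangle$. Thus $h$ is homogeneous of degree two and satisfies the parallelogram law. We saw in the proof of Theorem 4.7 that $\{h\le1\}$ is a bounded neighborhood of $0$. Hence $\sqrt h$ is an equivalent Hilbert norm. □

Part (b) shows that the gauge versions of Alber's projection are the only acyclic ones that send the origin to points of least norm. Since $\psi(x,0)=\frac12\|x\|^2$, the projection defined by (3.3) has a cycle in every nonsmooth, strictly convex reflexive space of dimension at least three. No change in the formula for $y\ne0$ can avoid this while keeping the kernel admissible. One must give up the least-norm property, for instance by renorming, or leave the framework (1.1), for instance by carrying a subgradient from step to step as in Kiwiel's method [17].

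In the Lebesgue spaces, part (c) has a sharp quantitative form.

**Theorem 5.3.** *Let $X=\ell^p$ or $L^p[0,1]$, where $1<p<\infty$, and let $\alpha>0$. Then $X$ has an acyclic kernel with $\alpha$-Hölder projections if and only if*

$$\alpha\le\min\Big\{p-1,\ \frac1{p-1}\Big\}.$$

*Alber's kernel attains this bound.*

*Proof.* The last assertion follows from (2.1) and (5.5).

Conversely, assume that $\omega_3(t)\le Lt^\alpha$ for small $t$. Fix $a\in(0,1/3]$ such that $h$ is Lipschitz on $B_{3a}$. There are constants $c_0,C_0>0$ such that, for all $x\in B_a$,

$$D_h(x+v,x)\le C_0\ \text{ if }\|v\|\le a,\qquad D_h(x+v,x)\ge c_0\ \text{ if }\|v\|\ge a/4. \tag{5.6}$$

For the second bound, use $D_h(x+2te,x)\ge S(x+te,e,t)$ with $t=a/8$, Lemma 5.1(b), and the fact that $D_h(\cdot,x)$ increases along rays from $x$.

Let $x\in B_a$ and let $P$ be a two-dimensional subspace. Choose a Euclidean norm on $P$ with $\|v\|\le|v|\le2\|v\|$. Put $\kappa_1=c_0/(2a^2)$ and $\kappa_2=8C_0/a^2$. On the disk $|v|\le a$, let $v_1$ minimize $D_h(x+v,x)-\kappa_1|v|^2$, and let $v_2$ maximize $D_h(x+v,x)-\kappa_2|v|^2$. Comparison with $v=0$, using (5.6), shows that $|v_i|<a/2$.

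Consequently the points $y_i=x+v_i$ satisfy

$$S(y_1,e,t)\ge2\kappa_1t^2,\qquad S(y_2,e,t)\le8\kappa_2t^2\qquad(e\in P,\ \|e\|=1,\ 0<t\le a/4).$$

Choose $e_i\in P$ with $\|e_i\|=1$ and $\langle e_i,My_i-Mx\rangle=0$. By (5.1) and (5.2), for small $t$,

$$\Delta(x,e_1,Lt^\alpha)\ge\Delta(y_1,e_1,t)\ge2\kappa_1t,\qquad\Delta(x,e_2,t)\le\Delta(y_2,e_2,Lt^\alpha)\le32\kappa_2Lt^\alpha.$$

Using (5.1) again, we find $c_1,C_1,t_0>0$, independent of $x$ and $P$, such that

$$S(x,e_1,t)\ge c_1t^{1+1/\alpha},\qquad S(x,e_2,t)\le C_1t^{1+\alpha}\qquad(0<t\le t_0). \tag{5.7}$$

Take two-dimensional subspaces $P_1,\dots,P_n$ with disjoint supports, and put $t=an^{-1/p}$. Fix $i\in\{1,2\}$. Define a random sequence by $x_0=0$ and $x_k=x_{k-1}\pm te^{(k)}$, with independent symmetric signs. Here $e^{(k)}$ is the vector $e_i$ associated with $x_{k-1}$ and $P_k$. Then $\|x_k\|=tk^{1/p}\le a$, and

$$\mathbb E\,h(x_n)=\frac12\sum_{k=1}^n\mathbb E\,S(x_{k-1},e^{(k)},t).$$

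Since $\|x_n\|=a$ and $h=D_h(\cdot,0)$, the left side lies in $[c_0,C_0]$. By (5.7), the choices $i=1$ and $i=2$ give, for all large $n$,

$$c_1n\,(an^{-1/p})^{1+1/\alpha}\le2C_0,\qquad C_1n\,(an^{-1/p})^{1+\alpha}\ge2c_0.$$

Letting $n\to\infty$, we obtain $p\le1+1/\alpha$ and $1+\alpha\le p$. □

Metric projections onto subspaces of $L^p$ have the exponent $\min\{p/2,2/p\}$ on bounded sets [5], which is larger when $p\neq2$. So in these spaces the absence of cycles forces a loss of regularity.

**Remark 5.4.** The implication (i)$\Rightarrow$(iv) of Theorem 4.7 fails in dimension two. Consider the metric projection of $(\mathbb R^2,\|\cdot\|_{4/3})$. It projects onto a line with direction $(a,b)$ along the vector $(b^3,-a^3)$. This vector is orthogonal to the gradient of $\|\cdot\|_4^4$ at $(a,b)$. Hence each nontrivial step strictly decreases the $\|\cdot\|_4$-distance to every point of the line, and there is no cycle of affine sets.

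Suppose that these were Bregman projections. The argument for Theorem 5.2(d), which is valid in dimension two, would make $h$ a quadratic form with a positive definite matrix $A$. Then $(a,b)\cdot A(b^3,-a^3)=0$ for all $a,b$. This forces $A=0$, a contradiction.

## References

[1] Ya.I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15-50.

[2] E. Asplund, *Averaged norms*, Israel J. Math., **5**(1967), 227-233.

[3] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18**(1970), Part 1, 1-9.

[4] H.H. Bauschke, J.M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal., **4**(1997), 27-67.

[5] B.O. Björnestål, *Local Lipschitz continuity of the metric projection operator*, Banach Center Publ., **4**(1979), 43-53.

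[6] L.M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., **7**(1967), 200-217.

[7] M.N. Bùi, P.L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl., **491**(2020), 124315.

[8] S. Chebbi, N. Altwaijry, H.K. Xu, *A strongly convergent modification of the proximal point algorithm in nonsmooth Banach spaces*, Fixed Point Theory, **19**(2018), 107-122.

[9] I. Csiszár, *Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems*, Ann. Statist., **19**(1991), 2032-2066.

[10] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res., **18**(1993), 202-226.

[11] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., **13**(1972), 281-288.

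[12] I. Gilboa, D. Schmeidler, *Inductive inference: an axiomatic approach*, Econometrica, **71**(2003), 1-26.

[13] L. Hurwicz, M.K. Richter, *Ville axioms and consumer theory*, Econometrica, **47**(1979), 603-619.

[14] R.C. James, *Weakly compact sets*, Trans. Amer. Math. Soc., **113**(1964), 129-140.

[15] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math., **16**(1939), 93-97.

[16] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13**(2003), 938-945.

[17] K.C. Kiwiel, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., **22**(1997), 326-349.

[18] L.V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc., **75**(2007), 391-408.

[19] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341-346.

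[20] R.R. Phelps, *Convex sets and nearest points*, Proc. Amer. Math. Soc., **8**(1957), 790-797.

[21] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**(1976), 877-898.

[22] W.J. Stiles, *Closest-point maps and their products*, Nieuw Arch. Wisk., **13**(1965), 19-29.

[23] Z.B. Xu, G.F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl., **157**(1991), 189-210.
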